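# Minimax contamination bias with asymmetric errors: regression slopes under a known design, and one-parameter models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum asymptotic bias under $\varepsilon$-contamination in linear regression, when the regressors have a known distribution and the error density is unimodal but otherwise unknown. For any linear combination of the slopes we construct an estimate that uses neither $\varepsilon$ nor the error density. If all projections of the regressors have unimodal densities, this estimate has exactly the minimax bias for every $\varepsilon<1/2$, over every class of unimodal errors with a given concentration function. If the projections are also symmetric, knowing the error density up to location would not permit a smaller bias. Without contamination, the estimate is at least as accurate as any prescribed estimate, with probability tending to one.

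We also prove that in every smooth one-parameter family with unimodal likelihood, one functional attains the two-point bound on the sum of the one-sided biases for all pairs of parameters at once. This gives an optimal estimate, in the same sense, of the shape parameter in log-gamma regression with any unknown design.

## 1 Introduction

Most of the theory of robust regression assumes symmetric errors. Bianco, García Ben and Yohai (2003) extended the MM-estimates of Yohai (1987) to log-gamma errors, and obtained high efficiency together with a breakdown point close to 0.5. A high breakdown point ensures that outliers cause a finite bias. It does not say how small that bias can be made, nor whether the form of the asymmetry must be known.

For symmetric models much is known about the first question. Huber (1964) showed that at a symmetric unimodal location model the median has minimax bias for every contamination fraction $\varepsilon$. Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) found minimax regression estimates within classes based on residuals. Their solution depends on $\varepsilon$ and has bias of order $\sqrt\varepsilon$ at the normal model. Maximum bias curves of S-, $\tau$-, CM- and MM-estimates were studied by Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007). The projection estimates of Maronna and Yohai (1993) come within a factor of about two of the minimax bias.

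For general models, He and Simpson (1993) gave a two-point lower bound, which minimum distance estimates attain up to a constant factor; see also Donoho and Liu (1988). For a known asymmetric location model, Rychlik and Zieliński (1987) minimized the oscillation of the bias with a quantile whose order depends on $\varepsilon$. We know of no exact minimax result for slopes when the errors are asymmetric and their law is unknown.

Here we obtain such a result, assuming that the distribution of the regressors is known. One estimate is minimax at all contamination levels below the breakdown bound, over every class of unimodal errors in which the spread is fixed and the skewness is free. This holds for designs with unimodal projections, and so for all log-concave designs.

Whether ignorance of the error law costs anything turns out to depend on the design. It costs nothing for symmetric unimodal designs or in the two-sample problem. For a single regressor with a unimodal density, it costs nothing if and only if that density is symmetric.

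We then turn to parametric models. For the sum of the upward and downward biases, we show that Huber's theorem needs no symmetry, no group structure and no monotone likelihood ratio. A smooth unimodal likelihood in one parameter is enough.

Several of our tools are borrowed. Comparing densities on the sets where one exceeds another is due to Yatracos (1985), and adapting by intersecting intervals to Lepski (1990). Constraining an efficient estimate to a robust region follows Maronna and Yohai (2015). The use of level sets of an asymmetric error density comes from Lemma 1 of Bianco, García Ben and Yohai (2003).

Section 2 defines the model and the bias curves. Section 3 constructs the estimate of the slopes, and Section 4 proves its optimality. Section 5 treats one-parameter models and the log-gamma shape. The longer proofs are in the Appendix.

## 2 Regression models and maximum bias

The contamination neighborhood of a distribution $P$ is the set $V_\varepsilon(P)$ of probability measures $H\ge(1-\varepsilon)P$. For a sequence $T_n$ of estimates of a real parameter $\tau(P)$, based on i.i.d. samples, put

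$$b^+(P,\varepsilon)=\inf\Big\{b\ge0:\ \sup_{H\in V_\varepsilon(P)}P_H\big(T_n>\tau(P)+b\big)\to0\Big\}.$$

Define $b^-$ in the same way with the event $T_n<\tau(P)-b$. The maximum bias is $b=\max(b^+,b^-)$.

For finite measures, $\|P\vee Q\|$ and $\|P\wedge Q\|$ denote the integrals of the maximum and the minimum of their densities. Two neighborhoods $V_\varepsilon(P)$ and $V_{\tilde\varepsilon}(\tilde P)$ intersect if and only if $\|(1-\varepsilon)P\vee(1-\tilde\varepsilon)\tilde P\|\le1$. In that case, sampling from a common member shows that every sequence of estimates satisfies the two-point bound

$$b^+(P,\varepsilon)+b^-(\tilde P,\tilde\varepsilon)\ge\tau(\tilde P)-\tau(P).\tag{2.1}$$

Consider the model

$$y=\mathbf x'\beta+u,\tag{2.2}$$

where $\mathbf x\in R^p$ has distribution $G$, and $u$ is independent of $\mathbf x$ with density $f$. The error is not centered, so the unknown intercept is part of $f$. The target is $\tau=\mathbf c'\beta$ for a fixed $\mathbf c\ne0$. Through Section 4 we assume the following.

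**A1.** $G$ is known, and $\zeta=\sup_{\Delta\ne0,\,t}P(\mathbf x'\Delta=t)<1$.

Put $\varepsilon^*=(1-\zeta)/(2-\zeta)$. This is the usual upper bound for the breakdown point of equivariant regression estimates. It equals $1/2$ when $G$ has a density.

An integrable function $h:R\to[0,\infty]$ is called *unimodal* if $\{h>s\}$ is an interval for every $s>0$. Let $L_h(s)$ be the length of this interval, so that $\|h\|=\int h=\int_0^\infty L_h(s)\,ds$. Let $P_{\beta,h}$ be the measure $h(y-\mathbf x'\beta)\,G(d\mathbf x)\,dy$.

For a unimodal density $f$, let $\mathcal F(f)$ be the class of unimodal densities $\tilde f$ with $L_{\tilde f}=L_f$. These are the unimodal densities with the same concentration function

$$g_f(w)=\sup_aP(a\le u\le a+w)=\int_0^\infty\min(L_f(s),w)\,ds.$$

Put $\varphi(\Delta,t,L)=E(L-|\mathbf x'\Delta-t|)_+$, and define

$$\Omega(h,\Delta)=\int_0^\infty\sup_t\varphi(\Delta,t,L_h(s))\,ds,\qquad \Omega_0(h,\Delta)=\sup_t\int_0^\infty\varphi(\Delta,t,L_h(s))\,ds.$$

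The bias curve that we shall attain is

$$B(f,\varepsilon)=\tfrac12\sup\big\{|\mathbf c'\Delta|:\ (1-\varepsilon)(2-\Omega(f,\Delta))\le1\big\}.\tag{2.3}$$

Let $B_0(f,\varepsilon)$ be given by the same formula with $\Omega_0$. Then $B_0\le B$, and both are constant on $\mathcal F(f)$. We shall see that $B_0$ is a lower bound even when $f$ is known up to location.

LEMMA 1. *Assume A1 and let $f$ be a unimodal density.*

(a) *$\Omega(f,\Delta)$ is continuous in $\Delta$, and $1-\Omega(f,\kappa\Delta)$ is concave and nondecreasing in $\kappa\ge0$. The same holds for $\Omega_0$.*

(b) *$B(f,\cdot)$ is finite and right continuous on $[0,\varepsilon^*)$, and $B(f,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.*

The proof is in the Appendix.

## 3 Estimates of the slopes

The construction rests on the next inequality. It bounds the overlap of two models with unrelated error densities by two terms, each involving only one of the densities.

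LEMMA 2. *Let $h$ and $\tilde h$ be unimodal. For all $\beta$, $\Delta$ and $0\le\lambda\le1$,*

$$\|P_{\beta,h}\wedge P_{\beta+\Delta,\tilde h}\|\le\tfrac12\Omega(h,2\lambda\Delta)+\tfrac12\Omega(\tilde h,2(1-\lambda)\Delta).$$

Proof. Let $I_s=\{h>s\}$ and $\tilde I_s=\{\tilde h>s\}$. The left side equals

$$\int_0^\infty E\,\big|I_s\cap(\tilde I_s+\mathbf x'\Delta)\big|\,ds.$$

Fix $s$ such that both intervals are nonempty, and call their lengths $L$ and $\tilde L$. The centers of $I_s$ and $\tilde I_s+\mathbf x'\Delta$ differ by $w=\mathbf x'\Delta-t_s$, where $t_s$ does not depend on $\mathbf x$.

Cut the line at the point between the centers at distance $\lambda|w|$ from the first. A common point of the two intervals lies, for one of them, on the side of the cut opposite to its center. So the intersection has length at most

$$\big(L/2-\lambda|w|\big)_++\big(\tilde L/2-(1-\lambda)|w|\big)_+.$$

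The expectation of this is

$$\tfrac12\varphi(2\lambda\Delta,2\lambda t_s,L)+\tfrac12\varphi\big(2(1-\lambda)\Delta,2(1-\lambda)t_s,\tilde L\big).$$

Bound each term by its supremum over the second argument and integrate in $s$. ∎

Put $\Psi(h,\Delta)=2\|h\|-\Omega(h,\Delta)$. Lemma 2 is equivalent to

$$\|P_{\beta,h}\vee P_{\beta+\Delta,\tilde h}\|\ge\tfrac12\Psi(h,2\lambda\Delta)+\tfrac12\Psi(\tilde h,2(1-\lambda)\Delta).\tag{3.1}$$

A *slab* is a set $\{(\mathbf x,y):y-\mathbf x'\beta\in I\}$, where $I$ is an interval, possibly empty. Let $\mathcal C_k$ be the class of unions of $k$ sets, each a difference of two slabs. Let $\mathcal S_k$ be the class of functions $h=\sum_{j=1}^kw_j1_{I_j}$ with $w_j\ge0$, bounded intervals $I_1\supset\dots\supset I_k$, and $\|h\|\le1$.

Let $H_n$ be the empirical distribution and let $\widehat\beta_n$ be any initial estimate, robust or not. Given $k$ and $\eta>0$, proceed as follows.

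• **Step 1.** Accept the pair $(\beta,h)\in R^p\times\mathcal S_k$ if $H_n(C)\ge P_{\beta,h}(C)-\eta$ for all $C\in\mathcal C_k$.

• **Step 2.** Put $r(h)=\frac12\sup\{|\mathbf c'\Delta|:\Psi(h,\Delta)\le1+4\eta\}$. Let $J_n$ be the intersection, over all accepted pairs, of the intervals $\{t:|t-\mathbf c'\beta|\le r(h)\}$.

• **Step 3.** Let $T_n$ be the point of $J_n$ closest to $\mathbf c'\widehat\beta_n$.

The estimate is regression and scale equivariant if $\widehat\beta_n$ is. Probabilities of exceptional events are understood as outer probabilities where necessary.

### 3.1 Maximum bias and efficiency

By Sauer's lemma, $\mathcal C_k$ picks out at most $(n+1)^{4k(p+1)}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5) therefore gives, for every $H$,

$$P_H\Big(\sup_{C\in\mathcal C_k}|H_n(C)-H(C)|>\eta\Big)\le\delta_n:=8(n+1)^{4k(p+1)}e^{-n\eta^2/32}.\tag{3.2}$$

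THEOREM 1. *Assume A1. Then $J_n$ is nonempty for every sample. For every $\beta$ and every unimodal density $f$ the following hold.*

(a) *Let $H\in V_\varepsilon(P_{\beta,f})$, and let $h\in\mathcal S_k$ satisfy $h\le f$. With probability at least $1-\delta_n$,*

$$|T_n-\mathbf c'\beta|\le B\big(f,\ \varepsilon+4\eta+2(1-\|h\|)\big).$$

(b) *If $H=P_{\beta,f}$, then with probability at least $1-\delta_n$,*

$$|T_n-\mathbf c'\beta|\le|\mathbf c'\widehat\beta_n-\mathbf c'\beta|.$$

(c) *If $k=\lceil n^{1/4}\rceil$ and $\eta=n^{-1/4}$, then $\delta_n\to0$ and $b(P_{\beta,f},\varepsilon)\le B(f,\varepsilon)$ for all $\varepsilon<\varepsilon^*$.*

Proof. Let $h\in\mathcal S_k$, let $\tilde h$ be any unimodal function, and write $e=y-\mathbf x'\beta$ and $\tilde e=y-\mathbf x'\tilde\beta$. With $v_j=w_1+\dots+w_j$,

$$\{h(e)>\tilde h(\tilde e)\}=\bigcup_{j=1}^k\Big(\{e\in I_j\}\setminus\{\tilde h(\tilde e)\ge v_j\}\Big)\in\mathcal C_k.\tag{3.3}$$

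In the same way, $\{h(e)\ge\tilde h(\tilde e),\ h(e)>0\}\in\mathcal C_k$.

Suppose that $(\beta,h)$ and $(\tilde\beta,\tilde h)$ are both accepted. Apply Step 1 to the disjoint sets $\{h(e)\ge\tilde h(\tilde e),\,h(e)>0\}$ and $\{\tilde h(\tilde e)>h(e)\}$. This gives

$$\|P_{\beta,h}\vee P_{\tilde\beta,\tilde h}\|\le1+2\eta.$$

Let $\Delta=\tilde\beta-\beta$. If $|\mathbf c'\Delta|>r(h)+r(\tilde h)$, there is $\lambda$ with $\lambda|\mathbf c'\Delta|>r(h)$ and $(1-\lambda)|\mathbf c'\Delta|>r(\tilde h)$. Both values of $\Psi$ in (3.1) then exceed $1+4\eta$, a contradiction. So the intervals of Step 2 intersect pairwise. Each is compact or is the whole line, and hence $J_n\neq\emptyset$.

For (a) and (b), work on the event that the supremum in (3.2) is at most $\eta$.

(a) The pair $(\beta,(1-\varepsilon)h)$ is accepted, so $|T_n-\mathbf c'\beta|\le r((1-\varepsilon)h)$. The function $\Omega$ is monotone and positively homogeneous in its first argument. Therefore

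$$\Psi((1-\varepsilon)h,\Delta)\ge(1-\varepsilon)(2-\Omega(f,\Delta))-2(1-\|h\|).$$

Put $\rho=4\eta+2(1-\|h\|)$. If the left side is at most $1+4\eta$, then $(1-\varepsilon)(2-\Omega(f,\Delta))\le1+\rho$. Since $2-\Omega(f,\Delta)\ge1$, it follows that $(1-\varepsilon-\rho)(2-\Omega(f,\Delta))\le1$. Thus $r((1-\varepsilon)h)\le B(f,\varepsilon+\rho)$.

(b) Let $(\tilde\beta,\tilde h)$ be accepted, and let $C=\{\tilde h(\tilde e)>f(e)\}$. By (3.3), $C\in\mathcal C_k$, and so

$$\|H\vee P_{\tilde\beta,\tilde h}\|=1+P_{\tilde\beta,\tilde h}(C)-H(C)\le1+2\eta.$$

Use (3.1) with $\lambda=0$ and $\Psi(f,0)=1$. We get $\Psi(\tilde h,2(\tilde\beta-\beta))\le1+4\eta$, and therefore $|\mathbf c'(\tilde\beta-\beta)|\le r(\tilde h)$. Hence $\mathbf c'\beta\in J_n$, and projecting onto $J_n$ cannot increase the error.

(c) The functions $h_k=k^{-1/2}\sum_{j=1}^k1\{f>jk^{-1/2}\}$ belong to $\mathcal S_k$ and satisfy $h_k\le f$ and $\|h_k\|\to1$. Apply (a) and Lemma 1(b). ∎

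From now on $T_n$ is tuned as in (c). By (b), robustness costs no precision at the model. One may take $\widehat\beta_n$ to be the log-gamma maximum likelihood estimate, or the adaptive estimate of Bickel (1982).

## 4 Minimax bias

We use two conditions on the design.

**A2.** For every $\Delta$, the distribution of $\mathbf x'\Delta$ is unimodal. That is, its distribution function is convex to the left of some point and concave to the right.

**A3.** For every $\Delta$, there is a point $t$ that maximizes $\varphi(\Delta,\cdot,L)$ for all $L>0$ simultaneously.

Every log-concave $G$ satisfies A2.

Condition A3 holds if every $\mathbf x'\Delta$ is symmetric and unimodal, because $(L-|\cdot-t|)_+$ is an integral of indicators of intervals centered at $t$. It also holds if $G$ has an atom of mass at least $1/2$, by the triangle inequality for the metric $\min(L,|\cdot|)$. This covers the two-sample problem.

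The next Lemma, proved in the Appendix, says that the optimal windows $[t-L,t+L]$ can be taken nested.

LEMMA 3. *Under A2 or A3, for each $\Delta$ there are maximizers $t(L)$ of $\varphi(\Delta,\cdot,L)$ such that $|t(L)-t(\tilde L)|\le|L-\tilde L|$.*

THEOREM 2. *Assume A1. Let $f$ be a unimodal density and let $\varepsilon<\varepsilon^*$. Consider any sequence of estimates of $\mathbf c'\beta$, which may depend on $G$, $f$ and $\varepsilon$.*

(a) *Its maximum bias satisfies $\sup_{\beta,t}b(P_{\beta,f(\cdot-t)},\varepsilon)\ge B_0(f,\varepsilon)$.*

(b) *Under A2 or A3,*

$$\sup_{\beta}\ \sup_{\tilde f\in\mathcal F(f)}b(P_{\beta,\tilde f},\varepsilon)\ge B(f,\varepsilon).$$

*The single sequence $T_n$ gives equality for all $f$ and all $\varepsilon<\varepsilon^*$.*

Proof. (b) Fix $\Delta$ in the set in (2.3), and take $t(L)$ from Lemma 3. Let $I_s^\pm$ be the open interval of length $L_f(s)$ with center $\pm t(L_f(s))/2$, and let it be empty if $L_f(s)=0$.

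As $s$ varies, each center moves by at most half the change in length. So each of the two families of intervals is nested. Hence

$$f^\pm(u)=\int_0^\infty1\{u\in I_s^\pm\}\,ds$$

defines two members of $\mathcal F(f)$.

The centers of $I_s^+$ and $I_s^-+\mathbf x'\Delta$ differ by $\mathbf x'\Delta-t(L_f(s))$. Therefore

$$\|P_{0,f^+}\wedge P_{\Delta,f^-}\|=\int_0^\infty\varphi\big(\Delta,t(L_f(s)),L_f(s)\big)\,ds=\Omega(f,\Delta).$$

So the $\varepsilon$-neighborhoods of these two models intersect. By (2.1), the bias at one of them is at least $|\mathbf c'\Delta|/2$. Take the supremum over $\Delta$. Equality for $T_n$ follows from Theorem 1(c).

(a) The overlap of $P_{0,f}$ and $P_{\Delta,f(\cdot+t)}$ is $\int\varphi(\Delta,t,L_f(s))\,ds$. This is continuous in $t$ and vanishes at infinity, so it attains the value $\Omega_0(f,\Delta)$. Apply (2.1) as before. ∎

### 4.1 Adaptation to the error density

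Call a sequence of estimates *bias adaptive* if $b(P_{\beta,f},\varepsilon)\le B_0(f,\varepsilon)$ for all $\beta$, all unimodal $f$ and all $\varepsilon<\varepsilon^*$. By Theorem 2(a), such a sequence remains minimax when $\varepsilon$ is known and $f$ is known up to location.

THEOREM 3. *Assume A1.*

(a) *Under A3, $T_n$ is bias adaptive.*

(b) *Let $p=1$, and suppose that $x$ has a unique median. A bias adaptive sequence exists if and only if A3 holds. If $x$ has a unimodal density, this happens if and only if the density is symmetric about some point.*

Proof. Under A3 we have $\Omega=\Omega_0$, which proves (a).

For (b), take $c=1$. Let $m$ be the median, and let $K(L)$ be the compact set of maximizers of $\varphi(1,\cdot,L)$. We first show that $K(L)$ shrinks to $\{m\}$ as $L\to\infty$. We have

$$\varphi(1,m,L)-\varphi(1,t,L)=E\big[\min(L,|x-t|)-\min(L,|x-m|)\big].\tag{4.1}$$

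Choose $R>0$ with $P(|x-m|\le R)\ge0.9$. By the triangle inequality, (4.1) is at least $0.8\min(L,|t-m|)-2R$. So $K(L)\subset[m-3R,m+3R]$ for $L>3R$. On this interval the functions (4.1) are 1-Lipschitz in $t$ and converge, hence uniformly, to $E[|x-t|-|x-m|]$. The limit is positive for $t\ne m$, which proves the claim.

Suppose that A3 fails. By scaling, it fails for $\Delta=1$, so $m\notin K(L_1)$ for some $L_1$. For large $L_2$, the sets $K(L_1)$ and $K(L_2)$ are disjoint, and they contain points $t_1$ and $t_2$ with $|t_1-t_2|\le L_2-L_1$.

Let $f=(1_{I_1}+1_{I_2})/(L_1+L_2)$, where $I_1\subset I_2$ are intervals of lengths $L_1$ and $L_2$. No $t$ is optimal for both lengths, so

$$\Omega(f,1)>\Omega_0(f,1)\ge\zeta.$$

Define $\varepsilon$ by $(1-\varepsilon)(2-\Omega(f,1))=1$. Then $\varepsilon<\varepsilon^*$, and $B_0(f,\varepsilon)<1/2$ by Lemma 1(a). However, the construction in Theorem 2(b), with $t(L_i)=t_i$, shows that every estimate has bias at least $1/2$ at a model with errors in $\mathcal F(f)$. So no estimate is bias adaptive.

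Finally, if $x$ has a density, then

$$\partial_t\varphi(1,t,L)=P(t<x<t+L)-P(t-L<x<t).$$

Under A3 this vanishes at one $t$ for all $L$, so $x$ is symmetric about $t$. The converse for unimodal densities was noted after A3. ∎

### 4.2 Examples and complements

*Normal regressors.* If $\mathbf x$ is normal with covariance $\Sigma$, the minimax bias is

$$B(f,\varepsilon)=\tfrac12\sigma_\varepsilon\sqrt{\mathbf c'\Sigma^{-1}\mathbf c},\qquad\text{where}\quad E\,g_f(\sigma_\varepsilon|Z|)=\frac{\varepsilon}{1-\varepsilon}$$

and $Z$ is standard normal. For log-gamma errors with shape $\alpha$, the density at the mode is $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$. So $\sigma_\varepsilon\sim\varepsilon\,\Gamma(\alpha)e^\alpha\alpha^{-\alpha}/E|Z|$ as $\varepsilon\to0$.

*Two samples.* Let $x\in\{0,1\}$ with $P(x=1)=q\le1/2$, and let $c=1$. Then $\Omega(f,\Delta)=1-qg_f(|\Delta|)$. The minimax bias of the shift is half the length of the shortest interval with error probability $\varepsilon/(q(1-\varepsilon))$.

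*Knowledge of $G$ cannot be dropped in general.* Take two samples with standard exponential errors. Consider the following two cases:

- $q=7/17$, $\varepsilon=0.15$ and slope $0$, for which $e^{-2B}=4/7$.
- $\tilde q=3/8$, $\tilde\varepsilon=0.2$ and slope $\Delta=\log(7/3)$, for which $e^{-2\tilde B}=1/3$.

The two neighborhoods intersect, because

$$\|(1-\varepsilon)P\vee(1-\tilde\varepsilon)\tilde P\|=0.5+0.35\,(1-3/7)+0.3=1.$$

But $e^{-2\Delta}=9/49<4/21$, so $\Delta>B+\tilde B$. By (2.1), no estimate attains both bounds.

*The whole vector.* Applying $T_n$ to each coordinate gives the exact minimax bias in the maximum norm, under the conditions of Theorem 2(b).

For a Euclidean norm, replace $|\mathbf c'\Delta|$ by $\|\Delta\|$ throughout, and use balls of radius $\sqrt2\,r(h)$ in Step 2. The proof of Theorem 1 gives $\|\beta_i-\beta_j\|\le r_i+r_j$ for accepted pairs. Then the enlarged balls have a common point (Grünbaum (1959)).

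To see this for finitely many bounded balls, let $t$ minimize $\max_j\|t-\beta_j\|/r_j$, with minimum $\kappa$. Then $t$ is a convex combination $\sum\lambda_j\beta_j$ of centers attaining the maximum, and

$$\kappa^2\sum_j\lambda_jr_j^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\beta_i-\beta_j\|^2\le2\sum_j\lambda_jr_j^2.$$

Compactness handles infinite families. So under the same conditions the Euclidean bias is within a factor $\sqrt2$ of the minimax value. We do not claim exactness in this norm, and we do not address efficient computation of $T_n$.

## 5 One-parameter models

Let $\Theta$ be an open interval. Let $P_\theta$, $\theta\in\Theta$, be distinct distributions on an arbitrary sample space, with densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. We assume the following.

**C1.** For every $z$, $p_\theta(z)$ is continuously differentiable in $\theta$. The derivative $\dot p_\theta$ is continuous as a map from $\Theta$ to $L^1(\nu)$.

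**C2.** For every $z$, $\Theta$ is the union of three consecutive intervals, possibly empty, on which $p_\theta(z)$ is respectively strictly increasing, constant and strictly decreasing in $\theta$.

These conditions hold for one-parameter exponential families, continuous or discrete. They also hold for logistic, Poisson and log-gamma regression when the only unknown is the coefficient of one bounded regressor that is not almost surely zero.

For $\theta_1<\theta_2$, put

$$\varepsilon(\theta_1,\theta_2)=1-1/\|P_{\theta_1}\vee P_{\theta_2}\|.$$

This is the smallest $\varepsilon$ at which the two neighborhoods meet. From that level on, (2.1) gives, for every estimate of $\theta$,

$$b^+(P_{\theta_1},\varepsilon)+b^-(P_{\theta_2},\varepsilon)\ge\theta_2-\theta_1.\tag{5.1}$$

In a symmetric unimodal location model, the median gives equality at $\varepsilon(\theta_1,\theta_2)$ for every pair. The next Theorem, proved in the Appendix, shows that a functional with this property exists under C1 and C2 alone.

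THEOREM 4. *Assume C1 and C2. There are points $m(\theta_1,\theta_2)\in[\theta_1,\theta_2]$ with the following properties.*

(a) *There is a functional $T$, with values in $[-\infty,\infty]$ and $T(P_\theta)=\theta$, such that for all $\theta_1<\theta_2$ and $\varepsilon=\varepsilon(\theta_1,\theta_2)$,*

$$\sup_{H\in V_\varepsilon(P_{\theta_1})}T(H)=m(\theta_1,\theta_2)=\inf_{H\in V_\varepsilon(P_{\theta_2})}T(H).$$

(b) *There is one sequence of estimates such that, for all $\theta_1<\theta_2$ and all $\varepsilon<\varepsilon(\theta_1,\theta_2)$,*

$$b^+(P_{\theta_1},\varepsilon)\le m(\theta_1,\theta_2)-\theta_1,\qquad b^-(P_{\theta_2},\varepsilon)\le\theta_2-m(\theta_1,\theta_2).$$

Part (a) implies that a functional with less upward bias than $T$ at $\theta_1$, at level $\varepsilon(\theta_1,\theta_2)$, must have more downward bias at $\theta_2$. This conclusion is unchanged by an increasing reparametrization.

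### 5.1 The shape parameter in log-gamma regression

Let $y=\mu+\mathbf x'\beta+u$, where $u$ is independent of $\mathbf x$ and has density proportional to $e^{-\alpha d(u)}$, with $d(u)=e^u-u-1$. Now $G$, $\mu$ and $\beta$ are arbitrary and unknown. We estimate the dispersion $\theta=1/\alpha$.

Let $P_\theta$ be the distribution of $d(u)$. These distributions form an exponential family, so Theorem 4 applies to them. The likelihood ratio between two values of $\theta$ depends only on $d(u)$. Therefore (5.1) holds in the regression model for $\varepsilon\ge\varepsilon(\theta_1,\theta_2)$, even for estimates that know $G$, $\mu$ and $\beta$.

THEOREM 5. *There is a sequence of estimates $\widehat\theta_n$, not depending on $G$, $\mu$, $\beta$ or $\varepsilon$, with the following property. If $Q_1$ and $Q_2$ are any log-gamma regression models with dispersions $\theta_1<\theta_2$, and $\varepsilon<\varepsilon(\theta_1,\theta_2)$, then*

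$$b^+(Q_1,\varepsilon)+b^-(Q_2,\varepsilon)\le\theta_2-\theta_1.$$

Thus the unknown regression adds nothing to the bias of the shape, whatever the fixed number of regressors. Like the S-scale of Bianco, García Ben and Yohai (2003), $\widehat\theta_n$ is the minimum over all fits of a monotone functional of the deviances.

## 6 Appendix

**Proof of Lemma 1.** (a) Both $\Omega$ and $\Omega_0$ change by at most $\int E\min(L_f(s),|\mathbf x'(\Delta-\tilde\Delta)|)\,ds$ when $\Delta$ is replaced by $\tilde\Delta$. This tends to zero as $\tilde\Delta\to\Delta$, by dominated convergence. Also,

$$1-\Omega(f,\kappa\Delta)=\int_0^\infty\inf_tE\min\big(L_f(s),\kappa|\mathbf x'\Delta-t|\big)\,ds.$$

This is concave and nondecreasing in $\kappa$. For $\Omega_0$ the infimum is outside the integral, and the conclusion is the same.

(b) Let $\|\Delta_j\|\to\infty$ and let $t_j$ be arbitrary. Along a subsequence, $\Delta_j/\|\Delta_j\|\to v$ and $t_j/\|\Delta_j\|\to t\in[-\infty,\infty]$. By Fatou's lemma, along this subsequence,

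$$\limsup_j\varphi(\Delta_j,t_j,L)\le L\,P(\mathbf x'v=t)\le\zeta L.$$

Hence $\limsup_{\|\Delta\|\to\infty}\Omega(f,\Delta)\le\zeta$.

The set in (2.3) is $\{\Omega(f,\cdot)\ge(1-2\varepsilon)/(1-\varepsilon)\}$, and the threshold exceeds $\zeta$ when $\varepsilon<\varepsilon^*$. So this set is compact. It is the decreasing intersection of the sets for larger $\varepsilon$, which gives right continuity.

By A1 and continuity, $1-\Omega(f,\cdot)$ has a positive minimum $a$ on the unit sphere. By (a), $1-\Omega(f,\Delta)\ge a\min(1,\|\Delta\|)$. So $B(f,\varepsilon)=O(\varepsilon)$. ∎

**Proof of Lemma 3.** Under A3, take $t(L)$ constant. Under A2, put $W=\mathbf x'\Delta$ and omit $\Delta$ from the notation.

First suppose that $W$ has a smooth, strictly unimodal density $\gamma$. Then

$$\partial_t\varphi(t,L)=\int_t^{t+L}\gamma-\int_{t-L}^t\gamma.$$

Put $a_\pm=\gamma(t)-\gamma(t\pm L)$. If $a_+\le0$, then $\gamma>\gamma(t)$ on $(t,t+L)$ and $\gamma<\gamma(t)$ on $(t-L,t)$, so $\partial_t\varphi>0$. Likewise, $a_-\le0$ implies $\partial_t\varphi<0$.

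So at any critical point $a_\pm>0$ and $\partial_t^2\varphi=-(a_++a_-)<0$. The critical point $t(L)$ is therefore unique, and the implicit function theorem gives

$$\frac{dt}{dL}=\frac{a_--a_+}{a_-+a_+}\in(-1,1).$$

In general, add to $W$ an independent $N(0,\sigma^2)$ variable. The resulting density is unimodal (Ibragimov (1956)). It is also real analytic, and hence strictly unimodal.

The corresponding functions $\varphi_\sigma$ converge uniformly to $\varphi$ as $\sigma\to0$. Since $\varphi(t,1)\to0$ as $|t|\to\infty$, the maximizers $t_\sigma(1)$ remain bounded. By the Arzelà–Ascoli theorem, a subsequence of the functions $t_\sigma$ converges to a 1-Lipschitz function, and its values maximize $\varphi$. ∎

**Proof of Theorem 4.** By C2, for $\theta_1<\theta_2$ and each $z$,

$$\begin{aligned}p_{\theta_1}(z)\le p_{\theta_2}(z)&\ \Longrightarrow\ p_\theta(z)\text{ is nondecreasing for }\theta\le\theta_1,\\ p_{\theta_1}(z)\ge p_{\theta_2}(z)&\ \Longrightarrow\ p_\theta(z)\text{ is nonincreasing for }\theta\ge\theta_2.\end{aligned}\tag{6.1}$$

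A strict inequality on the left gives strict monotonicity on the right.

For a pair $\pi=(\theta_1,\theta_2)$ with $\theta_1<\theta_2$, write $M(\pi)=\|P_{\theta_1}\vee P_{\theta_2}\|$ and $a(\pi)=1/M(\pi)<1$. The function $M$ is continuous. It increases strictly when the pair is widened, by (6.1) and the identity $M=2-\|P_{\theta_1}\wedge P_{\theta_2}\|$.

We shall shrink each pair to a point along a curve that balances the two hypotheses. The end point will serve as $m(\pi)$.

*Step 1: balanced curves.* Let $\mathcal R(\pi)$ be the convex set of measurable functions $0\le\chi\le1$ that equal $1$ almost everywhere on $\{p_{\theta_1}>p_{\theta_2}\}$ and $0$ almost everywhere on $\{p_{\theta_1}<p_{\theta_2}\}$. For such a $\chi$, put

$$U=\int\chi p_{\theta_1},\quad V=\int(1-\chi)p_{\theta_2},\quad X=-\int\chi\dot p_{\theta_1},\quad Y=\int(1-\chi)\dot p_{\theta_2}.$$

Then $U+V=M$. By C1, $\int\dot p_\theta=0$. So (6.1) gives $X=\int(1-\chi)\dot p_{\theta_1}\ge0$ and $Y=-\int\chi\dot p_{\theta_2}\ge0$.

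Let $F(\lambda,\chi)=\lambda XV-(1-\lambda)YU$, and define

$$\Lambda(\pi)=\{\lambda\in[0,1]:F(\lambda,\chi)=0\text{ for some }\chi\in\mathcal R(\pi)\}.$$

This set has three properties.

- It is nonempty, since $F(0,\chi)\le0\le F(1,\chi)$.
- It is an interval. If $F(\lambda_1,\chi_1)=F(\lambda_2,\chi_2)=0$ and $\lambda_1<\lambda<\lambda_2$, then $F(\lambda,\chi_2)\le0\le F(\lambda,\chi_1)$. So $F(\lambda,\cdot)$ vanishes on the segment between $\chi_1$ and $\chi_2$.
- Its graph is closed. If $\pi_j\to\pi$, any weak-$*$ cluster point of $\chi_j\in\mathcal R(\pi_j)$ lies in $\mathcal R(\pi)$, by pointwise continuity of the densities. The four integrals pass to the limit by C1.

An upper semicontinuous differential inclusion with nonempty compact convex values has local absolutely continuous solutions (Aubin and Cellina (1984), Section 2.1). Starting at any pair, of length $\ell_0$, solve

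$$\theta_2(\ell)=\theta_1(\ell)+\ell,\qquad-\dot\theta_1(\ell)\in\Lambda(\theta_1(\ell),\theta_2(\ell))\quad\text{a.e.}$$

for decreasing $\ell$. The intervals $[\theta_1(\ell),\theta_2(\ell)]$ are nested. So the solution extends to $(0,\ell_0]$, and the intervals shrink to an *end point* as $\ell\to0$. We call such a solution a *balanced curve*.

Along a balanced curve, put

$$A_\ell=a(\ell)\,p_{\theta_1(\ell)},\qquad D_\ell=a(\ell)\,p_{\theta_2(\ell)}.$$

The function $a(\ell)$ is decreasing and Lipschitz. Fix $\ell$ at which $\theta_1$ and $a$ are differentiable and the inclusion holds. Let $\lambda=-\dot\theta_1(\ell)$, and take $\chi$ with $F(\lambda,\chi)=0$.

For this fixed $\chi$, the function $\int\chi p_{\theta_1(\cdot)}+\int(1-\chi)p_{\theta_2(\cdot)}$ is at most $M(\cdot)$, with equality at $\ell$. So $\dot M=\lambda X+(1-\lambda)Y$, and

$$\int(1-\chi)\dot D_\ell=\frac{-\dot MV+M(1-\lambda)Y}{M^2}=-\frac{F(\lambda,\chi)}{M^2}=0.$$

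By (6.1), $\dot D_\ell\le0$ on $\{A_\ell=D_\ell\}$. Consequently

$$\int_{\{D_\ell>A_\ell\}}\dot D_\ell\,d\nu\ge0\quad\text{for almost all }\ell.\tag{6.2}$$

*Step 2: comparison of two levels on one curve.* For $0<s\le t\le\ell_0$, let

$$C=\{z:A_\ell(z)\ge D_\ell(z)\text{ for some }\ell\in[s,t]\}.$$

This set is measurable, by continuity in $\ell$. We claim that

$$\int_CA_s\,d\nu+\int_{C^c}D_t\,d\nu\ge1.\tag{6.3}$$

Define

$$N(z)=\max(A_s(z),D_s(z))+\int_s^t\dot D_\ell(z)\,1\{D_\ell(z)>A_\ell(z)\}\,d\ell.$$

The first term integrates to one. By (6.2) and Fubini's theorem, $\int N\,d\nu\ge1$. On $C^c$ we have $N=D_t$. It remains to show that $N\le A_s$ on $C$.

For $z\in C$, let $\ell_1$ be the first point of $[s,t]$ with $A_{\ell_1}(z)\ge D_{\ell_1}(z)$. By (6.1), $D_\ell(z)$ is nonincreasing for $\ell\ge\ell_1$. So the integral over $[\ell_1,t]$ is nonpositive.

If $\ell_1=s$, this gives $N\le A_s$. If $\ell_1>s$, it gives $N\le D_{\ell_1}=A_{\ell_1}$. In that case $D_s>A_s$, so $A_\ell(z)$ is nonincreasing for $\ell\ge s$, again by (6.1). Thus $A_{\ell_1}\le A_s$, and (6.3) follows.

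*Step 3: choice of $m$.* Call a measurable set $C$ a *witness* for $(\pi,\tilde\pi)$ if

$$a(\pi)P_{\theta_1}(C)+a(\tilde\pi)P_{\tilde\theta_2}(C^c)>1,\tag{6.4}$$

and $C$ is either a union of sets $\{p_\theta\ge p_{\bar\theta}\}$ or an intersection of sets $\{p_\theta>p_{\bar\theta}\}$, with $\theta<\bar\theta$. We show that there are points $m(\pi)\in[\theta_1,\theta_2]$ such that

$$m(\pi)<m(\tilde\pi)\ \Longrightarrow\ (\pi,\tilde\pi)\text{ has a witness}.\tag{6.5}$$

This requires $m(\tilde\pi)\le m(\pi)$ for each couple without a witness. These are closed conditions on the compact product $\prod_\pi[\theta_1,\theta_2]$. So it is enough to treat finitely many pairs.

Draw balanced curves from these pairs, one after another. When a new curve first meets an earlier one, let it follow the earlier one from then on. In this way, curves that meet have the same end point. Let $m(\pi)$ be the end point of the curve from $\pi$.

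Suppose that $m(\pi)<m(\tilde\pi)$, so that the two curves do not meet. Assume first that $M(\pi)\le M(\tilde\pi)$.

On each curve, $M$ takes each value in $(1,M(\pi)]$ exactly once. At a common value the two left endpoints differ, because $M$ and the left endpoint determine the pair. These endpoints are continuous functions of $M$, and they tend to $m(\pi)$ and $m(\tilde\pi)$ as $M\to1$. Hence they keep their order. In particular $\theta_1<\tilde\theta_1(s)$, where $s$ is the point at which the curve from $\tilde\pi$ has $M=M(\pi)$.

Apply Step 2 to that curve, between $s$ and its starting pair. We obtain

$$a(\pi)P_{\tilde\theta_1(s)}(C)+a(\tilde\pi)P_{\tilde\theta_2}(C^c)\ge1.$$

Since $a(\pi)<1$, we have $\nu(C^c)>0$. On $C^c$ we have $p_{\tilde\theta_1(s)}<p_{\tilde\theta_2(s)}$, and so $p_{\theta_1}<p_{\tilde\theta_1(s)}$ by the strict form of (6.1). Therefore $P_{\theta_1}(C)>P_{\tilde\theta_1(s)}(C)$, and $C$ is a witness.

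If $M(\pi)>M(\tilde\pi)$, reparametrize by $-\theta$. This interchanges $\chi$ and $1-\chi$, $U$ and $V$, $X$ and $Y$, and $\lambda$ and $1-\lambda$. So it preserves balanced curves. The preceding case applies with the two pairs interchanged, and the complement of the resulting set is a witness. This proves (6.5).

*Step 4: proof of (a).* Define

$$T(H)=\sup\{m(\tilde\pi):H\ge a(\tilde\pi)P_{\tilde\theta_2}\}.$$

Fix $\pi$ and let $\varepsilon=1-a(\pi)$. By definition, $T\ge m(\pi)$ on $V_\varepsilon(P_{\theta_2})$.

If $H\ge a(\pi)P_{\theta_1}$ and $H\ge a(\tilde\pi)P_{\tilde\theta_2}$, then (6.4) is impossible, so $m(\tilde\pi)\le m(\pi)$. Thus $T\le m(\pi)$ on $V_\varepsilon(P_{\theta_1})$. The two neighborhoods have a common member, so both bounds are attained.

Applying the bounds to the pairs $(\theta,\theta+\delta)$ and $(\theta-\delta,\theta)$, and letting $\delta\to0$, gives $T(P_\theta)=\theta$.

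*Step 5: proof of (b).* Let $\Theta_k$ be compact intervals increasing to $\Theta$. Put $\gamma_k=1/(5k)$ and

$$R_\pi^i=(a(\pi)+1/k)P_{\theta_i},\qquad i=1,2.$$

Any witness satisfies $P_{\theta_1}(C)+P_{\tilde\theta_2}(C^c)>1$. Therefore

$$R^1_\pi(C)+R^2_{\tilde\pi}(C^c)>1+1/k.\tag{6.6}$$

The triples $(R_\pi^1,R_\pi^2,m(\pi))$, for pairs $\pi$ in $\Theta_k$, form a totally bounded subset of $L^1\times L^1\times R$. So there is a finite set $\Pi_k$ of pairs such that every pair $\pi$ in $\Theta_k$ has a neighbor $\pi^0\in\Pi_k$ with

$$\|R^i_\pi-R^i_{\pi^0}\|_1\le\gamma_k\quad(i=1,2),\qquad|m(\pi)-m(\pi^0)|\le1/k.$$

Fix a witness for each couple $(\pi,\tilde\pi)$ in $\Pi_k$ with $m(\pi)<m(\tilde\pi)$. Accept $\tilde\pi\in\Pi_k$ if

$$H_n(C^c)\ge R^2_{\tilde\pi}(C^c)-2\gamma_k$$

for the witnesses $C$ of all couples whose second member is $\tilde\pi$. Let $T^{(k)}(H_n)$ be the largest value of $m$ among accepted pairs. A pair with the smallest $m$ is always accepted.

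Let $\varepsilon<1-a(\pi)$. Take $k$ so large that $\pi$ lies in $\Theta_k$ and $1-\varepsilon\ge a(\pi)+1/k$. Suppose that $|H_n(C)-H(C)|\le\gamma_k$ for all the fixed witnesses.

If $H\in V_\varepsilon(P_{\theta_2})$, then $\pi^0$ is accepted. So $T^{(k)}(H_n)\ge m(\pi)-1/k$.

If $H\in V_\varepsilon(P_{\theta_1})$, suppose that some $\tilde\pi$ with $m(\tilde\pi)>m(\pi^0)$ is accepted. For the witness $C$ of $(\pi^0,\tilde\pi)$, (6.6) gives

$$1=H_n(C)+H_n(C^c)>1+1/k-4\gamma_k>1,$$

a contradiction. So $T^{(k)}(H_n)\le m(\pi)+1/k$.

Finally, let $k=k_n\to\infty$ so slowly that $k^2(\#\Pi_k)^2/n\to0$. By Chebyshev's inequality, the required event has probability tending to one, uniformly in $H$. ∎

**Proof of Theorem 5.** Take $T^{(k)}$ from Step 5, for the family of distributions of $d(u)$, with $k=\lceil n^{1/4}\rceil$. Let $H_{n,\mu,\beta}$ be the empirical distribution of the deviances $d(y_i-\mu-\mathbf x_i'\beta)$. Define

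$$\widehat\theta_n=\min_{\mu,\beta}T^{(k)}(H_{n,\mu,\beta}).$$

The minimum exists because $T^{(k)}$ takes finitely many values.

For $\theta<\bar\theta$, the ratio $p_\theta(z)/p_{\bar\theta}(z)$ decreases in $z$. So every witness $C$ is an initial interval of $[0,\infty)$. Then $I=d^{-1}(C)$ is an interval, and $\{d(y-\mu-\mathbf x'\beta)\in C\}$ is a slab. By (3.2), applied to $\mathcal C_1$ with $\eta=\gamma_k$, the empirical and true probabilities of all slabs differ by at most $\gamma_k$ with probability tending to one, uniformly in $H$. We work on this event, with $n$ large.

If $H\in V_\varepsilon(Q_1)$, the distribution of the deviance at the true coefficients lies in $V_\varepsilon(P_{\theta_1})$. By Step 5, $\widehat\theta_n\le m(\theta_1,\theta_2)+1/k$.

Now let $H\in V_\varepsilon(Q_2)$. The interval $I$ is an upper level set of the error density, so no translate of $I$ has larger probability than $I$. This is the comparison behind Lemma 1 of Bianco, García Ben and Yohai (2003). Conditioning on $\mathbf x$, we obtain, for all $\mu$ and $\beta$,

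$$H\big(d(y-\mu-\mathbf x'\beta)\notin C\big)\ge(1-\varepsilon)P_{\theta_2}(C^c).$$

So the neighbor $\pi^0$ of $(\theta_1,\theta_2)$ is accepted for every fit, and $\widehat\theta_n\ge m(\theta_1,\theta_2)-1/k$. Adding the two resulting bias bounds proves the Theorem. ∎
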